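# Lower Bounds for Globally Convergent Eigenpair Iterations without Orthogonalization

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a negative definite matrix with a spectral gap, the quasi-Grassmannian gradient flow reaches the lowest $N$-dimensional eigenspace from every start whose projection onto that eigenspace has full rank. Wang and Zhou proved local convergence for an orthogonalization-free discretization of this flow. We study how far such a result can be extended. We consider memoryless iterations that are defined for matrices of all sizes, act analytically on the spectrum, and depend continuously on the iterate through its block moments. If such an iteration is stable and converges from all the starts above, we show that each step is a filtered subspace iteration. If it also preserves orthonormality, any realization by block products and inverses needs at least $N-1$ data-dependent scalars, while $N$ suffice for a complete orthogonalization. When orthonormality is required only in the limit, we construct an energy-decreasing iteration that converges from all these starts and uses no such scalar. Finally, consider the implicit scheme of Wang and Zhou with a small constant step $\tau$, and a fixed matrix with at least two distinct wanted and two distinct unwanted eigenvalues. The initial overlap that guarantees convergence has exact order $\tau$ on the quasi-Stiefel set and $\tau^2$ on the Stiefel manifold.

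## 1. Introduction

Electronic structure theory and modal analysis call for an orthonormal basis of the eigenspace belonging to the $N$ lowest eigenvalues of a large symmetric matrix $H$. Subspace iteration produces one by alternating a scalar filter $U\mapsto r(H)U$ with an orthogonalization [9]. It converges whenever the projection of the initial block onto the target has rank $N$. We call such a block *nondeficient*, and we call stable convergence from every nondeficient start *global convergence*.

The cost of orthogonalization has led to methods that use only products and inverses of blocks. Cayley-type schemes keep the columns orthonormal exactly [5, 13], and other methods reach orthonormality in the limit [1, 6]. The quasi-Grassmannian gradient flow of Wang and Zhou [10] is of the second kind. For matrices it is Oja's flow, which converges from every nondeficient start [4, 14]. In [11], Wang and Zhou gave a predictor–corrector discretization with both features: orthonormal data stay orthonormal, and other data in the quasi-Stiefel set become orthonormal asymptotically. They proved convergence from an unspecified neighborhood of the target. A variant based on the inverse operator appears in [12].

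The closest results on larger regions of convergence concern other methods. Gao, Li, and Lu [6] treat a triangularized orthogonalization-free method outside a null set of starts. Alimisis and Vandereycken [2] treat Riemannian steepest descent under conditions on the start and the step that do not involve the spectral gap. Power-type methods of subspace tracking [8, 15] draw their convergence from subspace iteration. These are sufficient conditions for particular algorithms. We know of no earlier result that says what a globally convergent method must compute.

We show that, for a broad class of memoryless iterations, the three requirements

$$\text{global convergence},\qquad \text{exact orthogonality},\qquad \text{a number of block operations independent of } N$$

are incompatible, and that they become compatible when exact orthogonality is weakened to asymptotic orthogonality. Our contributions are the following.

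- We prove that every globally convergent block iteration (Definition 2.1) has the form $U\mapsto r(H)UT$, where the scalar function $r$ and the matrix $T$ may depend on the iterate (Theorem 3.3).

- We deduce that if such an iteration preserves orthonormality, then a program of block products and inverses for it needs at least $N-1$ data-dependent scalars, however these are obtained. Without inverses, the bound holds even for asymptotic orthogonality, provided the convergence is linear. Both bounds are sharp to within one scalar (Theorem 3.6).

- We construct a discretization of the flow with one $N\times N$ inverse and no data-dependent scalar. It preserves the quasi-Stiefel set, decreases the energy, is asymptotically orthogonal, and converges globally and linearly (Theorem 4.1).

- For the implicit scheme of [11] with small steps, we give an explicit region of convergence that depends on neither the dimension nor the gap (Theorem 5.4). Its order in the step size is optimal for every matrix with two distinct wanted and two distinct unwanted eigenvalues (Theorem 5.5). For orthonormal data, both results also cover the practical iteration of [11] with at least two inner sweeps.

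Section 2 fixes the setting. Section 3 proves the lower bounds, and Section 4 presents the new iteration. Section 5 studies the region of convergence of the predictor–corrector scheme. Section 6 discusses the scope of the results, and Appendix A proves three auxiliary lemmas.

## 2. Problem setting

Fix $N\geqslant2$ and $L>0$. A real symmetric matrix $H$ of any order $N_g>N$ is *admissible* if its eigenvalues satisfy

$$-L<\lambda_1\leqslant\dots\leqslant\lambda_{N_g}=\lambda_{\max}<0,\qquad \gamma=\lambda_{N+1}-\lambda_N>0 .$$

As in [11], the sign condition can be arranged by a shift. Let $v_1,\dots,v_{N_g}$ be corresponding orthonormal eigenvectors. Table 1 lists the notation for $U\in\mathbb R^{N_g\times N}$. The norm $\|\cdot\|$ is the spectral norm, and arithmetic is exact throughout.

**Table 1.** Notation

| Symbol | Meaning |
|---|---|
| $V_*$, $\Pi$ | $(v_1,\dots,v_N)$ and the projector $V_*V_*^\top$ |
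| $[V_*]$ | the target $\{V_*Q: Q\text{ orthogonal}\}$ |
| $\mathcal M$ | Stiefel manifold $\{U:U^\top U=I\}$ |
| $\mathcal M_\leqslant$ | quasi-Stiefel set $\{U:0<U^\top U\leqslant I\}$ |
| $E(U)$, $\nabla_GE(U)$ | $\frac12\operatorname{tr}(U^\top HU)$ and $HU-UU^\top HU$ |
| $\operatorname{dist}(U)$ | distance from $U$ to $[V_*]$ in the spectral norm |
| $\sigma(U)$ | the overlap $\sigma_{\min}(V_*^\top U)$ |
| $\delta(U)$, $t(U)$ | $\det(V_*^\top U)$ and $\sigma(U)^{-2}-1$ |

Thus $U$ is deficient when $\delta(U)=0$. We always have $1-\sigma(U)\leqslant\operatorname{dist}(U)$. Comparing $U$ with $V_*O$, where $O$ is the orthogonal polar factor of $V_*^\top U$, gives

$$\operatorname{dist}(U)^2\leqslant 2(1-\sigma(U))\leqslant t(U),\qquad U\in\mathcal M_\leqslant. \tag{2.1}$$

The quasi-Grassmannian gradient flow is $U'=-\nabla_GE(U)$. We write $\varphi_\tau$ for its time-$\tau$ map. Put

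$$B=-\tau H,\qquad \Omega(M)=BMM^\top-MM^\top B .$$

One step $U\mapsto W$ of the *implicit scheme* of [11] is

$$M=U+\tfrac12\Omega(M)M,\qquad \hat U=2M-U,\qquad W=\hat U+BW(I-W^\top W). \tag{2.2}$$

The *practical iteration* of [11] replaces $M$ by the result $M_p$ of $p$ sweeps

$$M_0=U,\qquad M_j=\big(I-\tfrac12\Omega(M_{j-1})\big)^{-1}U, \tag{2.3}$$

and makes the corrector explicit. Since $\Omega$ is skew-symmetric, both predictors satisfy $\hat U^\top\hat U=U^\top U$. We use the practical iteration only on $\mathcal M$, where its corrector does nothing. The value $p=\infty$ refers to the predictor in (2.2).

We now define the class of methods. A *state set* is a set $\mathcal D=\{U:U^\top U\in\mathcal G\}$, where $\mathcal G$ is a fixed set of positive definite $N\times N$ matrices containing $I$. Both $\mathcal M$ and $\mathcal M_\leqslant$ are state sets.

**Definition 2.1.** A *block iteration* assigns to every admissible $H$ a map $\Phi_H:\mathcal D\to\mathcal D$ and a *symbol* $S(\lambda;H,U)\in\mathbb R^{N\times N}$, $-L<\lambda<0$, with the following properties.

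- (A1) If $Hv=\lambda v$, then $v^\top\Phi_H(U)=v^\top U\,S(\lambda;H,U)$.
- (A2) $S$ is real analytic in $\lambda$, and it is continuous in $U$ for fixed $\lambda$ and $H$.
- (A3) $S$ depends on $(H,U)$ only through the moments $U^\top H^jU$, $j\geqslant0$.

For instance, $\Phi_H(U)=\sum_{j=0}^d H^jUT_j$ has the symbol $\sum_j\lambda^jT_j$, and the $T_j$ may be arbitrary continuous functions of finitely many moments. Property (A1) implies the invariant-subspace nonexpansion studied in [11].

**Definition 2.2.** Let $U_{n+1}=\Phi_H(U_n)$. The *basin* $\mathcal B$ is the set of $U_0\in\mathcal D$ for which $\operatorname{dist}(U_n)\to0$. The target is *stable* if $\sup_n\operatorname{dist}(U_n)\to0$ as $\operatorname{dist}(U_0)\to0$. The iteration is *globally convergent* if, for every admissible $H$, the target is stable and $\mathcal B$ contains all nondeficient points of $\mathcal D$. The convergence is *linear* if moreover $\limsup_n\operatorname{dist}(U_n)^{1/n}<1$ for all these starts.

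**Example 2.3.** Let $Hv=\lambda v$. By (2.3), the rows $m_j=v^\top M_j$ satisfy

$$m_j=v^\top U+\tfrac\tau2\, m_{j-1}M_{j-1}^\top(H-\lambda I)M_j .$$

The $M_j$ lie in the block Krylov space of $(H,U)$, and the moments determine this space and the action of $H$ on it up to isometry. Hence the practical iteration is a block iteration on $\mathcal M$. This remains true if $\tau>0$ is any function of the moments that is continuous in $U$.

Suppose the columns of $U$ are orthogonal eigenvectors with eigenvalues $\mu_i$ and lengths $\ell_i$. Then $M_j=U$ for all $j$, and the predictor has the symbol

$$\operatorname{diag}_i\ \chi_p\big(\tau\ell_i^2(\mu_i-\lambda)\big),\qquad \chi_p(z)=2\sum_{j=0}^p(z/2)^j-1. \tag{2.4}$$

## 3. Lower bounds for globally convergent iterations

### 3.1. Separation of the basin

Let $\mathcal R=I-2v_1v_1^\top$. This reflection changes the sign of $\delta$ and leaves the moments unchanged, so every block iteration commutes with it. The next two lemmas apply a standard connectedness argument to the two components of $[V_*]$.

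**Lemma 3.1.** *Let $\bar U$ be deficient with $G=\bar U^\top\bar U>0$, and let $\mathcal N$ be a neighborhood of $\bar U$. There is a path in $\{U:U^\top U=G\}$ from $V_*G^{1/2}$ to $\mathcal RV_*G^{1/2}$ whose deficient points all lie in $\mathcal N$.*

*Proof.* After right multiplication by $G^{-1/2}$, we may assume $G=I$. Arbitrarily small perturbations of the singular matrix $V_*^\top\bar U$ have determinants of either sign. Replacing a block by its orthonormal polar factor does not change the sign of $\delta$. Hence there are $U_\pm\in\mathcal M$ with $\pm\delta(U_\pm)>0$ that are joined by a path in $\mathcal M\cap\mathcal N$.

The polar factors of $\Pi U_\pm+\alpha(I-\Pi)U_\pm$, $0\leqslant\alpha\leqslant1$, are nondeficient. They join $U_\pm$ to $V_*O_\pm$, where $O_\pm$ is orthogonal with determinant $\pm1$. These two points are joined within $[V_*]$ to $V_*$ and $\mathcal RV_*$, respectively. ∎

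**Lemma 3.2.** *Let $\Phi:\mathcal D\to\mathcal D$ be continuous and commute with $\mathcal R$. Suppose that the target is stable and that $\mathcal B$ contains a neighborhood of it. Then $\mathcal B$ is open in $\mathcal D$, and no path in $\mathcal B$ joins a point $W$ to $\mathcal RW$.*

*Proof.* Choose a relatively open neighborhood $\mathcal N\subset\mathcal B$ of $[V_*]$ whose orbits stay within distance $1/2$ of $[V_*]$. Then $\mathcal B=\bigcup_n\Phi^{-n}(\mathcal N)$ is open. A path in $\mathcal B$ is covered by finitely many of these sets. For large $n$, the function $\delta\circ\Phi^n$ therefore has no zero on the path. But it has opposite signs at $W$ and $\mathcal RW$. ∎

### 3.2. Rigidity

**Theorem 3.3.** *For a globally convergent block iteration, the basin is exactly the set of nondeficient points of $\mathcal D$. For every admissible $H$ and every $U\in\mathcal D$, there are a scalar analytic function $r$ and an invertible matrix $T$ such that*

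$$S(\lambda;H,U)=r(\lambda)T,\qquad\text{and hence}\qquad \Phi_H(U)=r(H)UT .$$

*Proof.* If a deficient point belonged to the open set $\mathcal B$, Lemma 3.1 would give a path in $\mathcal B$ that contradicts Lemma 3.2. This proves the first assertion. Since $U\in\mathcal B$ if and only if $\Phi_H(U)\in\mathcal B$,

$$U\text{ is deficient}\iff\Phi_H(U)\text{ is deficient}. \tag{3.1}$$

Fix $(H,U)$, and write $S(\lambda)=S(\lambda;H,U)$ and $G=U^\top U$. We probe the symbol by adding $N$ new eigenvalues below the spectrum. For $\mu_1,\dots,\mu_N\in(-L,\lambda_1)$ and an $N\times N$ matrix $X$ with rows $x_i$, set

$$\tilde H=\begin{pmatrix}\operatorname{diag}(\mu_i)&0\\0&H\end{pmatrix},\qquad U_\varepsilon=\begin{pmatrix}\varepsilon X\\U\end{pmatrix}T_\varepsilon,\qquad T_\varepsilon=(G+\varepsilon^2X^\top X)^{-1/2}G^{1/2}. \tag{3.2}$$

The matrix $\tilde H$ is admissible, and its target is spanned by the first $N$ coordinate vectors. The block $U_\varepsilon$ has Gram matrix $G$, so it belongs to $\mathcal D$. The first $N$ rows of $\Phi_{\tilde H}(U_\varepsilon)$ are $\varepsilon x_iT_\varepsilon S(\mu_i;\tilde H,U_\varepsilon)$.

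As $\varepsilon\to0$, we have $T_\varepsilon\to I$, and (A2) and (A3) give $S(\lambda;\tilde H,U_\varepsilon)\to S(\lambda)$. Apply (3.1), divide the determinant by $\varepsilon^N$, and pass to the limit. This yields

$$x_1,\dots,x_N\text{ dependent}\ \Longrightarrow\ x_1S(\mu_1),\dots,x_NS(\mu_N)\text{ dependent}. \tag{3.3}$$

Suppose first that $\det S\not\equiv0$. By analyticity, $S(\mu)$ is invertible for some $\mu\in(-L,\lambda_1)$. In (3.3), take $\mu_2=\dots=\mu_N=\mu$ and $x_1=x_2=x$. Then the rows

$$xS(\mu_1)S(\mu)^{-1},\quad x,\quad x_3,\ \dots,\ x_N$$

are dependent for all choices of $x_3,\dots,x_N$. Hence every $x\neq0$ is a left eigenvector of $S(\mu_1)S(\mu)^{-1}$, and this matrix is a multiple of $I$. This holds for all $\mu_1\in(-L,\lambda_1)$, and by analyticity on $(-L,0)$.

In general, take $X=I$ and $\mu_1=\dots=\mu_N=\mu$ in (3.2). For $\varepsilon>0$, the block $U_\varepsilon$ is nondeficient, so $S(\mu;\tilde H,U_\varepsilon)$ is invertible by (3.1). The case just treated, applied to $(\tilde H,U_\varepsilon)$, shows that any two values of $S(\cdot;\tilde H,U_\varepsilon)$ are linearly dependent. This property persists as $\varepsilon\to0$. Thus $S(\lambda)=r(\lambda)T$. The matrix $T$ is invertible because $r(H)UT\in\mathcal D$ has rank $N$. ∎

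**Corollary 3.4.** *The practical iteration on $\mathcal M$ is not globally convergent for any fixed $p\geqslant1$ and any positive step rule that depends only on the moments and is continuous in $U$.*

*Proof.* Take $\lambda_1<\lambda_N$ and $U=V_*$. Two diagonal entries of (2.4) are distinct translates of one nonconstant polynomial, so they are not proportional. ∎

The same argument applies to Riemannian gradient descent with the polar or the exponential retraction, whose symbol at $V_*$ is $\operatorname{diag}(1+\tau(\lambda_i-\lambda))$.

### 3.3. The number of data-dependent scalars

Theorem 3.3 leaves open whether a well-chosen filter $r$ could make the normalization $T$ cheap. We rule this out in the following model.

**Definition 3.5.** A *block program with $s$ scalars* is a fixed finite list of instructions acting on tall ($N_g\times N$) and small ($N\times N$) registers. It starts from $U$ and $I_N$, and may

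1. add registers of the same shape, or multiply a register by a fixed real constant or by one of the scalars $\theta_1,\dots,\theta_s$;
2. form $HY$, $Y^\top Z$, $YT$, $TT'$, or $T^\top$, where $Y,Z$ are tall and $T,T'$ are small;
3. invert a square block matrix of small registers and store the blocks of the inverse, or form $(H-\theta I)^{-1}Y$, where $\theta$ is a constant or one of the scalars.

The program is *inverse-free* if it has no instruction of type 3.

Each tall register has a symbol that is rational in $\lambda$. The symbol of $U$ is $I$, and the operations $HY$, $(H-\theta I)^{-1}Y$, and $YT$ multiply the symbol by $\lambda$, by $(\lambda-\theta)^{-1}$, and on the right by $T$. The program *computes* a block iteration if, for each $(H,U)$, there is $\theta\in\mathbb R^s$ for which all inverses exist and the output has the symbol $S(\cdot;H,U)$.

Nothing is assumed about how $\theta$ is found. It may involve norms, square roots, eigenvalues, or line searches. By the Sherman–Morrison–Woodbury formula [11, Appendix B], the practical iteration is computed with one scalar, the step size.

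**Theorem 3.6.** *Let a globally convergent block iteration be computed by a block program with $s$ scalars. Then*

$$s\geqslant N-1$$

*in each of the following cases:*

*(a) $\Phi_H(\mathcal M)\subset\mathcal M$ for every admissible $H$;*

*(b) the program is inverse-free and the convergence is linear.*

*Conversely, some globally convergent block iteration satisfies both (a) and (b) with $s=N$.*

*Proof.* Let $\mathbb K\subset\mathbb R$ be the field generated by the constants of the program. It is countable, so every interval contains $N$ numbers that are algebraically independent over $\mathbb K$.

(a) Choose rational numbers $-L<a<b<0$, and choose $w_1,\dots,w_N\in(0,1)$ algebraically independent over $\mathbb K$. Set

$$H=\begin{pmatrix}aI_N&0\\0&bI_N\end{pmatrix},\qquad U=\begin{pmatrix}\operatorname{diag}(\sqrt{w_i})\\ \operatorname{diag}(\sqrt{1-w_i})\end{pmatrix}\in\mathcal M .$$

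Let $\theta$ be the scalars used at $(H,U)$. By induction on the instructions, every small register has the form $\operatorname{diag}(h(w_i))$, and every tall register has the form

$$\begin{pmatrix}\operatorname{diag}(\sqrt{w_i}\,f(w_i))\\ \operatorname{diag}(\sqrt{1-w_i}\,g(w_i))\end{pmatrix}.$$

Here $f,g,h$ are rational functions of one variable, have coefficients in $\mathbb K(\theta)$, and are regular at every $w_i$. Indeed, an inner product gives $h=wf_1f_2+(1-w)g_1g_2$, and a matrix with diagonal blocks is inverted separately for each $i$ by Cramer's rule. The other instructions are immediate.

Let $f,g$ belong to the output. By (3.1), $f(w_i)\neq0$. By Theorem 3.3, the ratio $\rho=g(w_i)/f(w_i)=r(b)/r(a)$ does not depend on $i$. In particular, $\rho\in\mathbb K(\theta,w_1)$. Orthonormality of the output means

$$f(w_i)^2\big(\rho^2+(1-\rho^2)w_i\big)=1,\qquad i=1,\dots,N. \tag{3.4}$$

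If $\rho^2=1$, the step only changes signs of entries of $U$. The moments are then unchanged, and so every later step does the same. This contradicts convergence from the nondeficient start $U$.

Hence $\rho^2+(1-\rho^2)w$ has degree one, and it is not the square of a rational function. Therefore $f(w)^2(\rho^2+(1-\rho^2)w)-1$ is a nonzero rational function over $\mathbb K(\theta,w_1)$. By (3.4), every $w_i$ is algebraic over this field. Its transcendence degree over $\mathbb K$ is at most $s+1$, so $N\leqslant s+1$.

(b) Let $H=\operatorname{diag}(\lambda_1,\dots,\lambda_{N+1})$ be admissible, with $\lambda_1,\dots,\lambda_N$ algebraically independent over $\mathbb K$. Let $\theta$ be the scalars used at $V_*=(e_1,\dots,e_N)$. The same induction gives

$$S(\lambda;H,V_*)=\operatorname{diag}_i P(\lambda,\lambda_i),$$

where $P$ is a polynomial in two variables over $\mathbb K(\theta)$. Stability implies $\Phi_H(V_*)\in[V_*]$, so $P(\lambda_i,\lambda_i)^2=1$. By Theorem 3.3, the polynomials $P(\cdot,\lambda_i)$ are proportional. Thus

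$$P(\lambda_1,\lambda_i)^2P(\lambda_i,\lambda_1)^2=P(\lambda_1,\lambda_1)^2P(\lambda_i,\lambda_i)^2=1 .$$

If $P(\cdot,\lambda_1)$ is not constant, then $P(\lambda_1,w)^2P(w,\lambda_1)^2-1$ is a nonzero polynomial over $\mathbb K(\theta,\lambda_1)$. It vanishes at $\lambda_1,\dots,\lambda_N$, and $N\leqslant s+1$ follows as before.

Otherwise $S(\cdot;H,V_*)$ is a constant diagonal matrix of signs. We show that this contradicts linear convergence. Start from $U_0=(e_1\cos\alpha+e_{N+1}\sin\alpha,e_2,\dots,e_N)$ with small $\alpha>0$. The columns have disjoint supports, so all symbols along the orbit are diagonal and the supports never grow. Write the first column of $U_n$ as $\xi_ne_1+\eta_ne_{N+1}$.

The orbit stays close to, and converges to, the finite set $\{V_*\operatorname{diag}(\pm1)\}$. All points of this set have the moments of $V_*$. By (A2) and (A3), the numbers $S_{11}(\lambda_{N+1};H,U_n)$ are nonzero and tend to one in modulus. They are the ratios $\eta_{n+1}/\eta_n$, so $|\eta_n|^{1/n}\to1$. Since $\operatorname{dist}(U_n)\geqslant|\eta_n|$, the convergence is not linear.

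For the converse, take subspace iteration with symmetric orthogonalization on $\mathcal M$:

$$Y=(I-H)U,\qquad\Phi_H(U)=Y(Y^\top Y)^{-1/2}.$$

It multiplies $t(U)$ by at most $(1-\lambda_{N+1})^2/(1-\lambda_N)^2<1$, by the classical estimate recalled in the proof of Theorem 4.1. Interpolation at the eigenvalues of $Y^\top Y$ gives $(Y^\top Y)^{-1/2}=\sum_{j=1}^{N}\theta_j(Y^\top Y)^{j-1}$. ∎

**Remark 3.7.** Each scalar occupies at least one instruction. Hence a fixed number of additional stages, inner sweeps, or shifted solves cannot make an orthogonality-preserving block iteration globally convergent for all $N$. Part (b) gives the same conclusion for linearly convergent inverse-free methods, such as explicit Runge–Kutta discretizations of the flow on any state set that they preserve.

## 4. A globally convergent iteration with asymptotic orthogonality

According to Theorem 3.6, a short program with global linear convergence must use an inverse and must give up exact orthogonality. These two concessions are enough.

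> **Algorithm 1.** Fix $0<\tau\leqslant1/L$ and $U_0\in\mathcal M_\leqslant$, and let $B=-\tau H$. For $n=0,1,\dots$, compute
>
> 1. $K_n=U_n^\top BU_n$;
> 2. $\Sigma_n=(I+K_n)^{-1}\big(U_n^\top B^2U_n-K_n^2\big)(I+K_n)^{-1}$;
> 3. $U_{n+1}=(I+B)U_n(I+K_n)^{-1}\big(I-\tfrac12\Sigma_n\big)$.

A step takes one product with $H$ and one $N\times N$ inverse, and it uses no data-dependent scalar. It is a discretization of the flow, since $U_{n+1}=U_n-\tau\nabla_GE(U_n)+O(\tau^2)$. The factor $(I+K_n)^{-1}$ is borrowed from projection approximation subspace tracking [15], viewed as a power method in [8]. The last factor is a Newton–Schulz step [3]. We apply that step to an orthonormal completion of $U_n$ instead of $U_n$ itself.

**Theorem 4.1.** *For every admissible $H$ and every $U_0\in\mathcal M_\leqslant$, Algorithm 1 satisfies:*

*(i) $U_n\in\mathcal M_\leqslant$ and $\operatorname{range}U_n=(I-\tau H)^n\operatorname{range}U_0$;*

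*(ii) $E(U_n)-E(U_{n+1})\geqslant\frac{3\tau}{32}\|\nabla_GE(U_n)\|_F^2$;*

*(iii) $U_n^\top U_n\to I$.*

*It is a globally convergent block iteration on $\mathcal M_\leqslant$, and for every nondeficient start*

$$\limsup_{n\to\infty}\operatorname{dist}(U_n)^{1/n}\leqslant q=\frac{1-\tau\lambda_{N+1}}{1-\tau\lambda_N}<1 .$$

*Proof.* The symbol $(1-\tau\lambda)(I+K_n)^{-1}(I-\frac12\Sigma_n)$ satisfies (A1)–(A3). Consider one step $U\mapsto U^+$ with $U\in\mathcal M_\leqslant$, and set

$$\tilde U=\begin{pmatrix}U\\(I-U^\top U)^{1/2}\end{pmatrix},\qquad \tilde B=\begin{pmatrix}B&0\\0&0\end{pmatrix},\qquad \tilde R=\tilde B\tilde U-\tilde UK .$$

Then $\tilde U$ is orthonormal, $0\leqslant\tilde B\leqslant I$, and $\tilde U^\top\tilde R=0$. Moreover,

$$\tilde R^\top\tilde R=U^\top B^2U-K^2\leqslant K-K^2\leqslant\tfrac14I .$$

Consequently $0\leqslant\Sigma\leqslant\frac14I$, and

$$\tilde Y=(I+\tilde B)\tilde U(I+K)^{-1}=\tilde U+\tilde R(I+K)^{-1}$$

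has Gram matrix $I+\Sigma$. Let $Z$ consist of the first $N_g$ rows of the orthonormal block $\tilde Z=\tilde Y(I+\Sigma)^{-1/2}$. Then

$$U^+=ZT,\qquad T=(I+\Sigma)^{1/2}(I-\tfrac12\Sigma),\qquad T^2=I-\tfrac34\Sigma^2+\tfrac14\Sigma^3 .$$

Hence $I-\Sigma^2\leqslant T^2\leqslant I$, and $\|U^+\|\leqslant1$. All factors multiplying $U$ in step 3 are invertible. This proves (i).

For (ii), the identity $\tilde U^\top\tilde B\tilde R=\tilde R^\top\tilde R=(I+K)\Sigma(I+K)$ gives

$$\operatorname{tr}(\tilde Y^\top\tilde B\tilde Y)\geqslant\operatorname{tr}K+2\operatorname{tr}\big((I+K)\Sigma\big)\geqslant\operatorname{tr}K+2\operatorname{tr}\Sigma .$$

We also have $0\leqslant\tilde Y^\top\tilde B\tilde Y\leqslant\frac54I$ and $(I-\frac12\Sigma)^2\geqslant I-\Sigma$. Therefore

$$\operatorname{tr}K^+=\operatorname{tr}\big(\tilde Y^\top\tilde B\tilde Y(I-\tfrac12\Sigma)^2\big)\geqslant\operatorname{tr}K+\tfrac34\operatorname{tr}\Sigma. \tag{4.1}$$

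Now $E(U)=-\operatorname{tr}K/(2\tau)$ and $\operatorname{tr}\Sigma\geqslant\frac14\|\tilde R\|_F^2\geqslant\frac{\tau^2}4\|\nabla_GE(U)\|_F^2$. This proves (ii). Since $\operatorname{tr}K_n\leqslant N$, (4.1) also shows that $\Sigma_n\to0$.

Let $U$ be nondeficient, and extend $\Pi$ by zero to a projector $\tilde\Pi$ on $\mathbb R^{N_g+N}$. Because $\tilde U$ is orthonormal,

$$t(U)=\max_{0\neq w\in\operatorname{range}\tilde U}\frac{\|(I-\tilde\Pi)w\|^2}{\|\tilde\Pi w\|^2}.$$

The same formula relates $Z$ and $\tilde Z$. Since $\operatorname{range}\tilde Z=(I+\tilde B)\operatorname{range}\tilde U$, it gives the classical estimate $t(Z)\leqslant q^2t(U)$. With $\sigma(U^+)^2\geqslant(1-\|\Sigma\|^2)\sigma(Z)^2$, we obtain

$$1+t(U_{n+1})\leqslant\big(1+q^2t(U_n)\big)\big(1+2\|\Sigma_n\|^2\big). \tag{4.2}$$

As $\Sigma_n\to0$, it follows that $t(U_n)\to0$.

The same argument works with $\Pi$ replaced by $I_{N_g}$, $\sigma(U)$ by $\sigma_{\min}(U)$, and $q$ by $(1-\tau\lambda_{\max})^{-1}$. It gives $\sigma_{\min}(U_n)\to1$ for every start, which is (iii).

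Finally, insert $I=\tilde\Pi+(I-\tilde\Pi)$ next to $\tilde B$ in $\tilde R=(I-\tilde U\tilde U^\top)\tilde B\tilde U$. Both $(I-\tilde U\tilde U^\top)\tilde\Pi$ and $(I-\tilde\Pi)\tilde U$ have norm $\sqrt{1-\sigma(U)^2}$. Hence $\|\Sigma\|\leqslant\|\tilde R\|^2\leqslant4t(U)$. For small $t(U_n)$, (4.2) becomes $t(U_{n+1})\leqslant q^2t(U_n)+O(t(U_n)^2)$. Together with (2.1), this gives stability and the stated rate. ∎

## 5. Region of convergence of the predictor–corrector scheme

We now measure by how much the scheme of [11] misses global convergence. The step $\tau$ is constant, and $\beta=\|B\|=\tau|\lambda_1|$. We distinguish two cases, and assign an exponent $k$ to each:

- **(Q)** the implicit scheme on $\mathcal D=\mathcal M_\leqslant$, with $k=1$;
- **(O)** the implicit scheme, or the practical iteration with fixed $p\geqslant2$, on $\mathcal D=\mathcal M$, with $k=2$.

Write $\Phi(B,U)$ for one step, and put $f(B,U)=BU-UU^\top BU=-\tau\nabla_GE(U)$. The constants $c_0,C_0,C_1,\beta_1$ below are positive and absolute. We first state three lemmas, whose proofs are in Appendix A. The first collects basic properties of the scheme, largely by the arguments of [11].

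**Lemma 5.1.** *If $\beta\leqslant c_0$, then (2.2) has a unique real solution for each $U\in\mathcal M_\leqslant$. In both cases, $\Phi$ is the restriction of a map that is analytic in $(B,U)$, also at $B=0$. It maps $\mathcal D$ into itself, commutes with $\mathcal R$, and satisfies $\Phi(B,U)=\varphi_\tau(U)+O(\tau^{k+1})$ on $\mathcal D$. Along every orbit, $E(U_n)$ is nonincreasing, $U_n^\top U_n\to I$, and $\nabla_GE(U_n)\to0$.*

The second lemma represents a step as the solution of a perturbed differential equation, in the spirit of backward error analysis [7]. Transposes of complex matrices are taken without conjugation.

**Lemma 5.2.** *There is a holomorphic map $\Gamma(B,U)$, defined for complex symmetric $B$ with $\|B\|<\beta_1$ and complex $U$ with $\|U\|<8$, with the following properties.*

*(i) For $U\in\mathcal D$, the curve $U(\alpha)=\Phi(\alpha B,U)$, $0\leqslant\alpha\leqslant1$, satisfies*

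$$\alpha U'(\alpha)=(f+\Gamma)(\alpha B,U(\alpha)).$$

*(ii) $\|\Gamma(B,U)\|\leqslant C_1\|B\|^2$. If $U^\top U=I$, then $\|\Gamma(B,U)\|\leqslant C_1\|B\|^3$.*

*(iii) $\Gamma(PBP^\top,PUQ)=P\,\Gamma(B,U)Q$ for real orthogonal $P$ and $Q$.*

*(iv) $\Gamma(B,U)=0$ if $U^\top U=I$ and $B$ commutes with $UU^\top$. For real data, $\Gamma(B,U)x=0$ if $U^\top Ux=x$ and $Ux$ is an eigenvector of $B$.*

The bound (ii) alone would give a region of convergence that shrinks with the gap. The third lemma avoids this by comparing the effect of $\Gamma$ on the overlap with the effect of $f$ at the same point. Define

$$\sigma_*=C_0\,\frac{|\lambda_1|}{|\lambda_N|}\,\beta\quad\text{in case (Q)},\qquad \sigma_*=C_0\,\beta^2\quad\text{in case (O)}.$$

**Lemma 5.3.** *Let $\beta\leqslant c_0$ and $U\in\mathcal D$ with $0<\sigma=\sigma(U)<1$. Let $x,y$ be unit vectors with $\Pi Ux=\sigma y$. There is a number $m\geqslant\tau\gamma$ such that*

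$$y^\top f(B,U)x=\sigma(1-\sigma^2)m,\qquad |y^\top\Gamma(B,U)x|\leqslant\tfrac12\sigma_*(1-\sigma^2)m .$$

**Theorem 5.4.** *Let $H$ be admissible and $\beta\leqslant c_0$. In both cases, every $U_0\in\mathcal D$ with $\sigma(U_0)\geqslant\sigma_*$ satisfies*

$$\operatorname{dist}(U_n)^2\leqslant t(U_n)\leqslant e^{-\gamma n\tau}\,t(U_0),\qquad n\geqslant0 .$$

*Proof.* Let $U(\alpha)=\Phi(\alpha B,U_0)\in\mathcal D$. The function $\sigma(\alpha)=\sigma(U(\alpha))$ is Lipschitz. Consider a point $\alpha\in(0,1)$ of differentiability with $0<\sigma(\alpha)<1$, and choose $x,y$ for $U(\alpha)$ as in Lemma 5.3. The smooth function $\|\Pi U(\cdot)x\|$ bounds $\sigma(\cdot)$ from above and equals it at $\alpha$. Hence $\sigma'(\alpha)=y^\top U'(\alpha)x$.

Apply Lemma 5.2(i), and Lemma 5.3 with the step $\alpha\tau$. Wherever $\sigma\geqslant\sigma_*/2$, we get

$$\sigma'\geqslant\tau\gamma\,(1-\sigma^2)\big(\sigma-\tfrac12\sigma_*\big).$$

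The inequality also holds at points of differentiability where $\sigma=1$, since both sides vanish. Thus $\sigma$ never falls below $\sigma_*$, and $\sigma'\geqslant\frac12\tau\gamma\sigma(1-\sigma^2)$ almost everywhere. For $t=\sigma^{-2}-1$ this reads $t'\leqslant-\tau\gamma t$. Integrate over $[0,1]$, iterate, and use (2.1). ∎

The powers of $\tau$ in $\sigma_*$ cannot be raised, even for a fixed matrix.

**Theorem 5.5.** *Let $H$ be admissible with $\lambda_1<\lambda_N$ and $\lambda_{N+1}<\lambda_{\max}$. In both cases there are $c,\tau_0>0$, depending on $H$ and the scheme, with the following property. For every $0<\tau\leqslant\tau_0$, some $U_0\in\mathcal D$ with $\sigma(U_0)\geqslant c\tau^k$ generates iterates such that*

$$\nabla_GE(U_n)\to0,\qquad U_n^\top U_n\to I,\qquad \lim_{n\to\infty}E(U_n)\geqslant E(V_*)+\gamma/2 .$$

*Proof.* For small $\tau$ we have $\sigma_*<1$. By Theorem 5.4, the target is then stable and $\mathcal B$ contains a neighborhood of it. By Lemma 5.1, all accumulation points of an orbit are orthonormal bases of invariant subspaces. If $U_0\notin\mathcal B$, these subspaces differ from the target, so their energy is at least $E(V_*)+\gamma/2$. Since $\sigma\geqslant|\delta|$ on $\mathcal D$, it suffices to find a point outside $\mathcal B$ with $|\delta|\geqslant c\tau^k$.

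Along the flow, Liouville's formula gives $\delta'=\big(\operatorname{tr}(U^\top HU)-\sum_{i\leqslant N}\lambda_i\big)\delta$. Lemma 5.1 therefore yields, locally uniformly on $\mathcal D$,

$$\delta(\Phi(B,U))=\delta(U)\big(1+O(\tau)\big)+\tau^{k+1}\big(e(U)+O(\tau)\big), \tag{5.1}$$

where $e$ is continuous and independent of $\tau$.

*Step 1: a deficient point with $e\neq0$.* Take $v_2,\dots,v_{N-1}$ as $N-2$ of the columns. They remain fixed and decouple from the other two, which we choose in the span of $v_1,v_N,v_{N+1},v_{N_g}$. This reduces the computation to $N=2$ and

$$-H=\operatorname{diag}(a_1,a_2,a_3,a_4),\qquad a_1>a_2>a_3>a_4>0 .$$

Let $\ell=1$ in case (O) and $\ell=\frac12$ in case (Q). Consider the deficient blocks

$$\bar U_\varepsilon=\begin{pmatrix}\varepsilon&\varepsilon\\\varepsilon&\varepsilon\\1&0\\0&\ell\end{pmatrix}T_\varepsilon\in\mathcal D,$$

with $T_\varepsilon$ as in (3.2), so that the Gram matrix is $\operatorname{diag}(1,\ell^2)$.

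The predictor acts on rows as in Example 2.3. The corrector multiplies the row of eigenvalue $-a$ by $(I-\tau a(I-W^\top W))^{-1}$. At $\varepsilon=0$ the resulting symbol is diagonal, say $\operatorname{diag}(s_1(a),s_2(a))$. The function $\varepsilon^{-2}\delta(\Phi(B,\bar U_\varepsilon))$ is analytic in $(\varepsilon,\tau)$, and at $\varepsilon=0$ it equals

$$s_1(a_1)s_2(a_2)-s_2(a_1)s_1(a_2). \tag{5.2}$$

The expansion of (2.4) gives $\log\chi_p(z)=z+\kappa z^3+O(z^4)$, where $\kappa=-\frac16$ for $p=2$ and $\kappa=\frac1{12}$ for $3\leqslant p\leqslant\infty$. In case (O), $s_i(a)=\chi_p(\tau(a-a_{i+2}))$. Comparing the logarithms of the two products shows that (5.2) equals

$$-3\kappa\,(a_1-a_2)(a_3-a_4)(a_1+a_2-a_3-a_4)\,\tau^3+O(\tau^4).$$

In case (Q), $s_1$ is given by the same formula. The corrected second column has squared length $\frac14+\frac38\tau a_4+O(\tau^2)$, and hence

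$$\log s_2(a)=\tau\big(a-\tfrac14a_4\big)+\tau^2\big(\tfrac9{32}a^2-\tfrac38aa_4\big)+O(\tau^3).$$

So (5.2) equals

$$-\tfrac3{32}(a_1-a_2)(3a_1+3a_2-4a_4)\,\tau^2+O(\tau^3).$$

In both cases the coefficient of $\tau^{k+1}$ is nonzero. Thus $e(\bar U)\neq0$ for $\bar U=\bar U_\varepsilon$ with some fixed small $\varepsilon>0$.

*Step 2: a point outside the basin near $\bar U$.* Changing the sign of $v_1$ if necessary, assume $e(\bar U)>0$. By (5.1), there are $\varrho,e_0,C>0$ such that, for small $\tau$ and all $U\in\mathcal D$ with $\|U-\bar U\|\leqslant2\varrho$,

$$\delta(\Phi(B,U))-\delta(U)\geqslant2e_0\tau^{k+1}-C\tau|\delta(U)|,\qquad\|\Phi(B,U)-U\|\leqslant C\tau. \tag{5.3}$$

Take the path of Lemma 3.1 for the open ball of radius $\varrho$ about $\bar U$. It does not depend on $\tau$. On its compact part outside the ball, $\sigma$ has a positive minimum. By Theorem 5.4, this part lies in $\mathcal B$ for small $\tau$. Lemma 3.2 then provides a point $W_0\in\mathcal D\setminus\mathcal B$ inside the ball.

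*Step 3: drift of the overlap.* All iterates $W_n$ of $W_0$ lie outside $\mathcal B$. The inequalities (5.3) apply to them for $n\leqslant n_\tau=\lfloor\varrho/(C\tau)\rfloor$. Choose $0<c<(e_0/C)\min\{1,\varrho/4\}$. If $|\delta(W_n)|<c\tau^k$ held for all $n\leqslant n_\tau$, then summing (5.3) would give

$$2c\tau^k\geqslant n_\tau e_0\tau^{k+1}\geqslant\frac{\varrho e_0}{2C}\tau^k$$

for small $\tau$. This contradicts the choice of $c$. Hence one of the $W_n$ is the required start. ∎

**Remark 5.6.** The stopping test of [11] checks the gradient and the orthogonality error. The orbits of Theorem 5.5 eventually pass this test for all positive tolerances, although they stay away from the target. The flow and Algorithm 1 reach the target from the same starts.

## 6. Concluding remarks

Among block iterations, global convergence forces a scalar filter. Exact orthogonality then requires almost as many data-dependent scalars as an orthogonalization, whereas asymptotic orthogonality requires none. The scheme of [11] retains exact orthogonality for orthonormal data. For small constant steps, its local convergence theorem extends to all starts with overlap above a threshold of order $\tau$ on $\mathcal M_\leqslant$ and $\tau^2$ on $\mathcal M$. Under the spectral assumptions of Theorem 5.5, these orders are optimal.

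The negative results concern convergence from *every* nondeficient start, and they are compatible with convergence from almost every start. They do not cover methods with memory or discontinuous step rules. In particular, they do not cover the adaptive rule in the experiments of [11], whose defining quotient is $0/0$ at critical points. We leave open whether the optimal count in Theorem 3.6 is $N-1$ or $N$.

## Appendix A. Proofs of auxiliary results

In this appendix, $C$ denotes absolute constants. They do not depend on the dimensions, because the spectral norm is submultiplicative and invariant under transposition.

**Proof of Lemma 5.1.** Let $U$ be complex with $\|U\|<10$, and let $B$ be complex symmetric with sufficiently small norm. The maps

$$M\mapsto\big(I-\tfrac12\Omega(M)\big)^{-1}U,\qquad W\mapsto\hat U+BW(I-W^\top W)$$

are contractions of the closed unit balls about $U$ and $\hat U$, with Lipschitz constant at most $C\|B\|$. For $2\leqslant p\leqslant\infty$, define $\Phi(B,U)$ by the predictor $\hat U=2M_p-U$ followed by the implicit corrector. This map is holomorphic, satisfies $\|\Phi(B,U)-U\|\leqslant C\|B\|$, and has the equivariance stated for $\Gamma$ in Lemma 5.2(iii). In particular, it commutes with $\mathcal R$ when $B=-\tau H$. If $U^\top U=I$, then $\hat U^\top\hat U=I$ and $W=\hat U$. So $\Phi$ extends the step in both cases.

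Since $f(B,U)=\Omega(U)U+BU(I-U^\top U)$, we have

$$\Phi(\alpha B,U)=U+\alpha f(B,U)+O(\alpha^2). \tag{A.1}$$

The flow of the field $\Omega(U)U$ preserves $U^\top U$. For $U^\top U=I$ it therefore coincides with the flow of $f(B,\cdot)$. The implicit predictor is the midpoint rule for this field, and $M_p-M_\infty=O(\alpha^{p+1})$. Hence, locally uniformly on the set of complex $U$ with $U^\top U=I$,

$$\Phi(\alpha B,U)=\big(\text{time-}\alpha\text{ flow of }f(B,\cdot)\big)(U)+O(\alpha^3). \tag{A.2}$$

This proves the order statements.

Now let $B=-\tau H$ and $U\in\mathcal M_\leqslant$. Every real solution $M$ of the predictor equation, and every $M_j$, has norm at most one, because $\Omega$ is skew-symmetric. For the corrector we argue as in [11, Section 3]. If $W$ is a real solution and $W^\top Wx=\mu x$ with $\|x\|=1$, then

$$\hat Ux=\big(I-(1-\mu)B\big)Wx .$$

The value $\mu>1$ would give $\|\hat Ux\|>1$, and $\mu=0$ would give $\hat Ux=0$. Hence $W\in\mathcal M_\leqslant$. All real solutions thus lie in the balls above, which proves uniqueness. The same identity shows that $\mu_n=\lambda_{\min}(U_n^\top U_n)$ satisfies

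$$\mu_n\leqslant\big(1-\tau|\lambda_{\max}|(1-\mu_{n+1})\big)\mu_{n+1}.$$

So $\mu_n$ increases to one.

For the energy, $\hat U-U=\Omega(M_{p-1})M_p$ gives

$$\operatorname{tr}(\hat U^\top B\hat U)-\operatorname{tr}(U^\top BU)=\langle\Omega(M_p),\Omega(M_{p-1})\rangle_F. \tag{A.3}$$

Moreover,

$$\|\Omega(M_j)-\Omega(U)\|_F\leqslant4\beta\|M_j-U\|_F\leqslant2\beta\|\Omega(M_{j-1})\|_F .$$

For $\beta\leqslant\frac1{32}$, induction bounds the left side by $4\beta\|\Omega(U)\|_F$, also in the limit $j=\infty$. Hence (A.3) is at least $\frac12\|\Omega(U)\|_F^2$. With $D=I-W^\top W$, the corrector increases the trace further by

$$2\operatorname{tr}(DW^\top B^2W)-\operatorname{tr}(D^2W^\top B^3W)\geqslant0 .$$

Thus the energy is nonincreasing and $\Omega(U_n)\to0$. Together with $U_n^\top U_n\to I$, this gives $f(B,U_n)\to0$. ∎

**Proof of Lemma 5.2.** Cauchy's estimate gives $\|D_U\Phi-\mathrm{Id}\|\leqslant C\|B\|$ for $\|U\|\leqslant9$. For small $\beta_1$ and $\|W\|<8$, the map $U\mapsto W+U-\Phi(B,U)$ is therefore a contraction of that ball. Its fixed point $\Psi(B,W)$ is holomorphic and inverts $\Phi(B,\cdot)$. Define

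$$\Gamma(B,W)=\frac{\partial}{\partial\alpha}\Big|_{\alpha=1}\Phi\big(\alpha B,\Psi(B,W)\big)-f(B,W).$$

After a further reduction of $\beta_1$, this map is bounded by an absolute constant. Properties (i) and (iii) follow from the definition.

By (A.1), $\Gamma(\alpha B,W)=O(\alpha^2)$ as $\alpha\to0$. Suppose $W^\top W=I$. The corrector equation then gives $\hat U=W$, so $U=\Psi(\alpha B,W)$ also satisfies $U^\top U=I$. Differentiating the holomorphic expansion (A.2) yields

$$\partial_\alpha\Phi(\alpha B,U)=f(B,\Phi(\alpha B,U))+O(\alpha^2),$$

locally uniformly in such $U$. Hence $\Gamma(\alpha B,W)=O(\alpha^3)$. The Schwarz lemma on the disc $|\alpha|<\beta_1/\|B\|$ now proves (ii).

Under the first hypothesis of (iv), $f(B,U)=0$ and $U$ is a fixed point of $\Phi(\alpha B,\cdot)$ for all $\alpha$ under consideration. Thus $\Gamma(B,U)=0$.

Under the second hypothesis, put $z=Ux$. The affine set $\{V:Vx=z,\ V^\top z=x\}$ contains $U$. Since $z$ is an eigenvector of $B$, this set is preserved by the iterations that define $\Phi(\alpha B,\cdot)$ and $\Psi(B,\cdot)$. Hence the derivative in the definition of $\Gamma$ annihilates $x$. So does $f(B,U)$. ∎

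**Proof of Lemma 5.3.** We take $c_0<\beta_1/4$ and set $\varepsilon=\sqrt{1-\sigma^2}$. The polar decomposition of $V_*^\top U$ gives

$$U=V_*O(I-\varepsilon^2\Delta)^{1/2}+\varepsilon Y,$$

where $O$ is orthogonal, $0\leqslant\Delta\leqslant I$, and $\Pi Y=0$. The choice of $x$ and $y$ means that $\Delta x=x$ and $y=V_*Ox$. The condition $U^\top U\leqslant I$ is equivalent to $Y^\top Y\leqslant\Delta$, with equality in case (O).

Write $Yx=\sqrt{1-d}\,z$, where $0\leqslant d\leqslant1$ and $z$ is a unit vector with $\Pi z=0$. In case (O), $d=0$. Put

$$b_1=y^\top By\geqslant\tau|\lambda_N|,\qquad b_2=z^\top Bz\in[0,\tau|\lambda_{N+1}|],\qquad m=b_1-(1-d)b_2 .$$

Then

$$m\geqslant b_1-b_2\geqslant\tau\gamma,\qquad m\geqslant d\,b_1. \tag{A.4}$$

From $U^\top y=\sigma x$ and $Ux=\sigma y+\varepsilon\sqrt{1-d}\,z$, we obtain

$$y^\top f(B,U)x=\sigma b_1-\sigma\big(\sigma^2b_1+\varepsilon^2(1-d)b_2\big)=\sigma\varepsilon^2m .$$

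We estimate $y^\top\Gamma x$ in three steps, keeping $O,\Delta,x,y,z$ fixed.

*Step 1: the factor $\varepsilon^2$.* Let $B'$ be complex symmetric, commute with $\Pi$, and satisfy $\|B'\|<4\beta$. Let $Y'$ be complex with $\Pi Y'=0$ and $\|Y'\|<4$. In case (O), we allow only $Y'=Y$. For $|\zeta|<1$, set

$$U(\zeta,Y')=V_*O(I-\zeta^2\Delta)^{1/2}+\zeta Y' .$$

This matrix has norm less than $8$, and in case (O) its Gram matrix is $I$. By Lemma 5.2(ii), the holomorphic function $\zeta\mapsto y^\top\Gamma(B',U(\zeta,Y'))x$ is bounded by $C\beta^{k+1}$. It is even, by (iii) with $P=2\Pi-I$ and $Q=I$. It vanishes at $\zeta=0$ by (iv). The Schwarz lemma shows that its value $g(B',Y')$ at $\zeta=\varepsilon$ satisfies

$$|g(B',Y')|\leqslant C\varepsilon^2\beta^{k+1}. \tag{A.5}$$

By Cauchy's estimates, the first and second derivatives of $g$ with respect to $(B'/\beta,Y')$ obey the same bound on the convex set $\|B'\|\leqslant\beta$, $\|Y'\|\leqslant1$. In case (O), only $B'$ is varied.

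*Step 2: removal of the coupling.* Let $P=I-2yy^\top-2zz^\top$ and $Q=I-2xx^\top$. We have $PV_*O=V_*OQ$, and $Q$ commutes with $\Delta$. So (iii), together with $Py=-y$ and $Qx=-x$, gives

$$g(PB'P,PY'Q)=g(B',Y').$$

Write $B=B_e+B_o$ and $Y=Y_e+Y_o$, where $B_e=\frac12(B+PBP)$ and $Y_e=\frac12(Y+PYQ)$. The function $\alpha\mapsto g(B_e+\alpha B_o,Y_e+\alpha Y_o)$ is even on $[-1,1]$. Therefore

$$|g(B,Y)-g(B_e,Y_e)|\leqslant C\varepsilon^2\beta^{k+1}\big(\beta^{-2}\|B_o\|^2+\|Y_o\|^2\big).$$

Since $B$ commutes with $\Pi$,

$$\|B_o\|=\max\{\|(B-b_1I)y\|,\ \|(B-b_2I)z\|\}.$$

Let $b=\tau|\lambda_N|$. On the range of $\Pi$ we have $0\leqslant B-bI\leqslant\beta I$, so

$$\|(B-b_1I)y\|^2\leqslant\|(B-bI)y\|^2\leqslant\beta(b_1-b).$$

Likewise $\|(B-b_2I)z\|^2\leqslant\beta(b-b_2)$. Thus $\|B_o\|^2\leqslant\beta(b_1-b_2)$. Also $Y_o=zz^\top Y(I-xx^\top)$, which gives $\|Y_o\|^2=\|Y^\top z\|^2-(1-d)\leqslant d$. In case (O), this means $Y_o=0$.

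*Step 3: comparison with a stationary column.* Set

$$B_0=B_e+(b_1-b_2)zz^\top,\qquad Y_0=Y_e+\big(1-\sqrt{1-d}\big)zx^\top .$$

Then $\|B_0\|\leqslant\beta$ and $\|Y_0\|\leqslant1$, with $Y_0=Y$ in case (O). The matrix $B_0$ equals $b_1I$ on the span of $y$ and $z$, while $Y_0x=z$ and $Y_0^\top z=x$. Hence $V=U(\varepsilon,Y_0)$ satisfies $V^\top Vx=x$ and $B_0Vx=b_1Vx$. By (iv), $g(B_0,Y_0)=0$. The bound on the first derivatives gives

$$|g(B_e,Y_e)|\leqslant C\varepsilon^2\beta^{k+1}\big(\beta^{-1}(b_1-b_2)+d\big).$$

Combining Steps 2 and 3, we find

$$|y^\top\Gamma(B,U)x|\leqslant C\varepsilon^2\beta^k\,(b_1-b_2+\beta d).$$

By (A.4), the last factor is at most $2m|\lambda_1|/|\lambda_N|$ in case (Q), and at most $m$ in case (O). A sufficiently large $C_0$ completes the proof. ∎
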